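# Superlinear Convergence of a Nonlinear Conjugate Gradient Algorithm for Almost Every Linear Perturbation of a Function with Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be any function on $\mathcal R^n$ with a Lipschitz continuous gradient. We apply the Dai-Kou conjugate gradient algorithm, with a safeguarded interpolation step and restart period $m\ge n$, to $f(x)-b^Tx$. For almost every $b$, every bounded run with Wolfe stepsizes converges. The convergence is $n$-step superlinear from the restart points, and the $k$-th error is eventually at most $k^{-k/(m(n+2))}$. The same holds for the improved Wolfe line search if $f$ is convex or the restart points cluster at a local minimizer. No first-order method can guarantee a better rate, apart from the constant in the exponent. For strongly convex functions with known constants, the supremum of the $\gamma$ for which a randomized method guarantees the rate $k^{-\gamma k}$ for almost every $b$ is exactly $1/2$, in every dimension. If the gradient is only Hölder continuous, no first-order method can guarantee superlinear convergence, even for almost every $b$.

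**Key words:** conjugate gradient method, restart, superlinear convergence, Lipschitz gradient, generic property, oracle complexity.

## 1 Introduction

We study the unconstrained problems

$$\min\ f_b(x)=f(x)-b^Tx,\quad x\in\mathcal R^n,\tag{1.1}$$

where $b\in\mathcal R^n$. Our standing hypothesis is the following.

**Assumption 1.1.** *The function $f$ is differentiable, and $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal R^n$.*

Write $g_k=\nabla f_b(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method starts from $d_1=-g_1$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$

Dai and Kou [2] derived from the memoryless BFGS direction the parameter

$$\beta_k=\max\left\{\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{d_k^Ty_k},\ \eta\,\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\},\qquad t_k=\tau_k+\tau_k^H-\tau_k^B,\tag{1.3}$$

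where $\eta\in[0,1)$, $\tau_k^B=s_k^Ty_k/\|s_k\|^2$ and $\tau_k^H=\|y_k\|^2/s_k^Ty_k$. We allow any $\tau_k\in[\min\{1,\tau_k^B\},\tau_k^H]$, which includes their four choices.

Their algorithm is built on the expectation that the objective looks quadratic near a solution. Trial stepsizes come from quadratic interpolation, and restarts are governed by the ratio

$$r_k=\frac{2\,(f_b(x_{k+1})-f_b(x_k))}{(g_k+g_{k+1})^Ts_k},\tag{1.4}$$

which equals one for a quadratic. They prove global convergence with no smoothness beyond Assumption 1.1. They also anticipate $n$-step superlinear convergence [2, Section 3], but do not prove it.

The classical theorems of that kind need more smoothness. Cohen [1] and McCormick and Ritter [10] treated restarted methods with exact line searches, and Li and Tian [9] treated an inexact line search. These results assume at least a continuous, positive definite Hessian near the solution. Restarts cannot be omitted (Powell [12]). For strongly convex functions under Assumption 1.1 alone, the known rates are linear; see [3]. This is unavoidable in the worst case (Remark 2 below). Newton-type theory replaces smoothness by semismoothness [13], which a Lipschitz gradient need not have.

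The main contribution of this paper is to show that slow convergence is exceptional *for every $f$*. Theorem 4.2 states that, for all $b$ outside a null set, bounded runs of the algorithm with Wolfe stepsizes converge and satisfy

$$\|x_k-x^*\|\le k^{-k/(m(n+2))}\quad\text{for all large }k,\tag{1.5}$$

where $m\ge n$ is the restart period. Thus $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ iterations give accuracy $\varepsilon$, with an asymptotic constant independent of the condition number. The one substantive change we make to the algorithm of [2] is to confine its auxiliary stepsize to a fixed interval. For strongly convex functions and random $b$, Theorem 4.3 gives a bound that holds from the first cycle on, uniformly over the class.

We also determine how fast any method can be in this setting. For strongly convex functions with known constants, about $2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations are necessary, and a randomized method attains any constant larger than $2$ (Theorems 5.1 and 5.2).

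Nondegeneracy under almost every linear perturbation is a known idea; see Spingarn and Rockafellar [15] and Drusvyatskiy and Lewis [5]. It supplies a second derivative at the solution, but no rate. Our rate comes from a square function estimate of Dorronsoro [4], which limits the number of scales at which a Lipschitz map is far from affine. We combine it with an estimate for one conjugate gradient cycle that is linear in the distance of $\nabla f$ from the gradient of a quadratic. To our knowledge, no explicit superlinear rate was known for this class of functions.

Section 2 states the algorithm and proves the estimate for one cycle. Section 3 measures how close $f$ is to quadratic functions. Section 4 contains the convergence theorems, Section 5 treats the best possible rate, and Section 6 discusses what remains open.

## 2 The Algorithm and an Estimate for One Cycle

Let $\phi_k(\alpha)=f_b(x_k+\alpha d_k)$. The improved Wolfe conditions of [2] are

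$$\phi_k(\alpha)\le\phi_k(0)+\min\{\epsilon_1|\phi_k(0)|,\ \delta\alpha\phi_k'(0)+\eta_k\},\tag{2.1}$$

$$\phi_k'(\alpha)\ge\sigma\phi_k'(0),\tag{2.2}$$

where $\eta_k\ge0$ and $\sum_k\eta_k<\infty$. For $\eta_k\equiv0$ they are the ordinary Wolfe conditions, and a Wolfe stepsize satisfies them for any $\eta_k$.

**Algorithm 2.1.**

*Step 0.* Choose $x_1$, $0<\delta<\frac12$, $\delta<\sigma<1$, $\epsilon_1,\epsilon_2>0$, $0<\alpha_{\min}\le\alpha_{\max}$, and integers $m\ge n$, $q\ge1$. Set $d_1=-g_1$ and $k=1$.

*Step 1.* Stop if $g_k=0$. Take any $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and compute
$$h_k=2\,[\phi_k(\bar\alpha_k)-\phi_k(0)-\bar\alpha_k\phi_k'(0)]/\bar\alpha_k^2 .$$

*Step 2.* If $h_k>0$ and $\hat\alpha_k=-\phi_k'(0)/h_k$ satisfies (2.1)-(2.2), set $\alpha_k=\hat\alpha_k$. Otherwise let $\alpha_k>0$ be any stepsize satisfying them. Set $x_{k+1}=x_k+\alpha_kd_k$, and call the step *quadratic* if $|r_k-1|\le\epsilon_2$.

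*Step 3.* Consider the steps made since the last restart. If there are $m$ of them, or if the last $q$ are quadratic and an earlier one is not, restart with $d_{k+1}=-g_{k+1}$. Otherwise use (1.2)-(1.3). Increase $k$ by one and go to Step 1.

This is Algorithm 4.1 of [2] with bounds imposed on $\bar\alpha_k$. The values $\delta=0.1$ and $m=6n$ used there are admissible. In [2] the interpolation is skipped when $\phi_k(\bar\alpha_k)$ is far from $\phi_k(0)$. With our bounds this never happens near the limit, so that test would not affect Theorems 4.1 and 4.2.

We consider runs in which Step 2 can be carried out, as it can whenever $f_b$ is bounded below. The restart indices are $1=k_1<k_2<\cdots$, and the steps between two of them form a *cycle*. A cycle has at most $m$ steps, and exactly $m$ if all its steps are quadratic.

The directions satisfy the sufficient descent condition [2, Lemma 2.4]

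$$-g_k^Td_k\ge c\|g_k\|^2,\quad\text{and hence}\quad\|d_k\|\ge c\|g_k\|,\qquad c=\min\{\tfrac34,\tfrac1L,1-\eta\}.\tag{2.3}$$

To check it for our range of $\tau_k$, note that $d_k^Ty_k>0$ by (2.2). Split $g_{k+1}$ and $y_k$ into parts parallel and orthogonal to $d_k$, and put $\zeta=g_{k+1}^Td_k/d_k^Ty_k$. The first entry in (1.3) gives

$$-g_{k+1}^Td_{k+1}=\frac{\tau_k}{\tau_k^B}\|g_\parallel\|^2+\|g_\perp\|^2-\zeta g_\perp^Ty_\perp+\zeta^2\|y_\perp\|^2\ge\min\{\tfrac34,\tfrac1L\}\|g_{k+1}\|^2 .$$

The second entry gives the constant $1-\eta$.

In the rest of this section we number the iterates of a cycle from one. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $n$, $L$, the parameters of the algorithm and the constants named in the statement.

**Lemma 2.2.** *Let Assumption 1.1 hold, and suppose that the first $p$ stepsizes of a cycle are at most $\Lambda$. Then $\|d_k\|\le C\|g_k\|$ for $k\le p+1$, and for $k\le p$,*

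$$d_k^Ty_k\ge\|d_k\|^2/C,\qquad\alpha_k\ge1/C,\qquad0<t_k\le C,\qquad\|g_{k+1}\|\le C\|g_k\|.\tag{2.4}$$

*Proof.* We have $\|d_1\|=\|g_1\|$. Suppose that $\|d_k\|\le C\|g_k\|$ with $k\le p$. By (2.2) and (2.3), $d_k^Ty_k\ge(1-\sigma)c\|g_k\|^2$, which gives the first inequality. The second follows from $d_k^Ty_k\le L\alpha_k\|d_k\|^2$. The last two follow from $0<t_k\le2\tau_k^H$ and $\|y_k\|\le L\Lambda\|d_k\|$.

Both entries in (1.3) now have modulus at most $C\|g_{k+1}\|/\|d_k\|$, so $\|d_{k+1}\|\le C\|g_{k+1}\|$. The constants are enlarged at most $m$ times. □

The next lemma shows when the interpolated stepsize is accepted.

**Lemma 2.3.** *Let Assumption 1.1 hold. For all $D,\lambda>0$ there is a constant $K_0$ with the following property. Suppose that $\|d_k\|\le D\|g_k\|$, that a matrix $A$ satisfies $d_k^TAd_k\ge\lambda\|d_k\|^2$, and that*

$$\|\nabla f(x_k+\alpha d_k)-\nabla f(x_k)-\alpha Ad_k\|\le\Delta\le\|g_k\|/K_0\quad\text{for }0\le\alpha\le\max\{\alpha_{\max},2/(c\lambda)\}.$$

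*Then $\alpha_k=\hat\alpha_k\le2/(c\lambda)$, and*

$$|g_{k+1}^Td_k|\le C\Delta\|g_k\|,\qquad|r_k-1|\le C\Delta/\|g_k\|,\tag{2.5}$$

*where $C$ is independent of $A$ and $\Delta$.*

*Proof.* On the stated range, $|\phi_k'(\alpha)-\phi_k'(0)-\alpha d_k^TAd_k|\le\Delta\|d_k\|$. Integration over $[0,\bar\alpha_k]$ gives

$$|h_k-d_k^TAd_k|\le2\Delta\|d_k\|/\alpha_{\min}.$$

Since $\|d_k\|\ge cK_0\Delta$, a large $K_0$ ensures $h_k\ge\lambda\|d_k\|^2/2$, and thus $\hat\alpha_k\le2/(c\lambda)$. It follows that

$$\phi_k'(\alpha)=\phi_k'(0)(1-\alpha/\hat\alpha_k)+O(\Delta\|g_k\|),\qquad0\le\alpha\le\hat\alpha_k .$$

As $|\phi_k'(0)|\ge c\|g_k\|^2$, we obtain

$$\phi_k'(\hat\alpha_k)=O(\Delta\|g_k\|),\qquad\phi_k(\hat\alpha_k)-\phi_k(0)=\hat\alpha_k\phi_k'(0)\left(\tfrac12+O(\Delta/\|g_k\|)\right).$$

Because $\delta<\frac12$, both Wolfe conditions hold at $\hat\alpha_k$ if $K_0$ is large. The same two relations give (2.5). □

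The following estimate needs neither second derivatives nor positive definiteness.

**Theorem 2.4.** *Let Assumption 1.1 hold. For every $\Lambda$ there are constants $C_0$ and $C$ with the following property. Let $x_1,\dots,x_{p+1}$ be a cycle whose stepsizes are at most $\Lambda$. Suppose that a symmetric matrix $A$ satisfies*

$$\|\nabla f(x)-\nabla f(x')-A(x-x')\|\le\Delta\tag{2.6}$$

*for all $x,x'$ within distance $C_0\|g_1\|$ of $x_1$. Then*

$$\|g_k\|\le C\Delta\quad\text{for}\quad\min\{n,p\}+1\le k\le p+1.\tag{2.7}$$

*Proof.* Let $C_*$ be the constant of Lemma 2.2 and put $\lambda=1/(2C_*\Lambda)$. By that lemma, we can choose $C_0$ so that the ball contains $x_k+\alpha d_k$ for all $k\le p$ and $0\le\alpha\le\max\{\Lambda,\alpha_{\max},2/(c\lambda)\}$.

By the last inequality in (2.4), it suffices to find some $k\le\min\{n,p\}+1$ with $\|g_k\|\le K\Delta$, where $K$ is a large constant. Suppose that there is none. The constants below do not depend on $K$.

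By (2.6),

$$\|y_k-\alpha_kAd_k\|\le\Delta.\tag{2.8}$$

For large $K$ and $k\le\min\{n,p\}$, this and (2.4) give

$$d_k^TAd_k\ge\left(\|d_k\|^2/C_*-\Delta\|d_k\|\right)/\Lambda\ge\lambda\|d_k\|^2.\tag{2.9}$$

Lemma 2.3 therefore applies to these steps, and they are all quadratic if $K$ is large. If $p<n$, the cycle would consist of quadratic steps and have $m\ge n$ of them, which is absurd. Hence $p\ge n$.

We prove by induction on $j$ that

$$g_j^Td_i=O(\Delta\|g_i\|)\quad(i<j\le n+1),\qquad d_j^TAd_i=O(\Delta\|g_i\|)\quad(i<j\le n).\tag{2.10}$$

Lemma 2.2 and (2.3) show that $\|g_j\|=O(\|g_i\|)$ for $j\ge i$, and that $|\beta_i|=O(\|g_{i+1}\|/\|g_i\|)$. There is nothing to prove for $j=1$. Assume (2.10) for some $j\le n$.

For $i<j$, (2.8) gives

$$g_{j+1}^Td_i=g_j^Td_i+\alpha_jd_j^TAd_i+O(\Delta\|d_i\|)=O(\Delta\|g_i\|).$$

For $i=j$ the same bound is (2.5). Since $g_i=-d_i+\beta_{i-1}d_{i-1}$, with the last term absent for $i=1$, we conclude that

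$$g_{j+1}^Tg_i=O(\Delta\|g_i\|),\qquad i\le j.\tag{2.11}$$

Now let $j<n$. For $i<j$, (2.8) and (2.11) give

$$d_{j+1}^TAd_i=-\frac{g_{j+1}^T(g_{i+1}-g_i)}{\alpha_i}+O(\Delta\|g_{j+1}\|)+\beta_jd_j^TAd_i=O(\Delta\|g_i\|).$$

For $i=j$, let $\beta'$ and $\beta''$ be the two entries in (1.3). By (2.5) and (2.11),

$$\beta'd_j^Ty_j=\|g_{j+1}\|^2+O(\Delta\|g_j\|),\qquad\beta''d_j^Ty_j=O(\Delta\|g_j\|).$$

Thus $0\le(\beta_j-\beta')d_j^Ty_j\le C\Delta\|g_j\|$, and

$$d_{j+1}^Ty_j=-t_jg_{j+1}^Ts_j+(\beta_j-\beta')d_j^Ty_j=O(\Delta\|g_j\|).$$

With (2.8), this gives $d_{j+1}^TAd_j=O(\Delta\|g_j\|)$ and completes the induction.

By (2.11), the unit vectors $g_i/\|g_i\|$, $1\le i\le n+1$, have pairwise inner products of modulus at most $C/K$. For $K>nC$ their Gram matrix is strictly diagonally dominant, so they are linearly independent. This is impossible in $\mathcal R^n$. □

## 3 Closeness to Quadratic Functions

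The ratio $r_k$ compares $f$ with a quadratic along one segment. Theorem 2.4 calls for a comparison on a ball, so we define

$$\omega(x,\rho)=\min_{A=A^T}\ \max_{\|h\|\le\rho}\frac{\|\nabla f(x+h)-\nabla f(x)-Ah\|}{\rho}.\tag{3.1}$$

This quantity is the same for all the functions $f_b$. Since $\rho\,\omega(x,\rho)$ is nondecreasing in $\rho$,

$$\omega(x,\rho')\le2\,\omega(x,\rho)\quad\text{for }\rho/2\le\rho'\le\rho.\tag{3.2}$$

If $\nabla f$ is differentiable at $x$, its derivative $\nabla^2f(x)$ is symmetric, and $\omega(x,\rho)\to0$ as $\rho\to0$.

The next lemma is a form of Dorronsoro's estimate [4]. We include the standard Fourier proof. The constants $C_n$ depend only on $n$, and $|B|$ is the volume of $B$.

**Lemma 3.1.** *Let Assumption 1.1 hold, and let $B$ be a ball of radius $R$. There are symmetric matrices $A_\rho(x)$, with $\|A_\rho(x)\|\le C_nL$, that tend to $\nabla^2f(x)$ as $\rho\to0$ for almost every $x\in B$ and have the following property. Put*

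$$E_\rho(x,h)=\nabla f(x+h)-\nabla f(x)-A_\rho(x)h,\qquad V_\rho(x)=\rho^{-n-2}\int_{\|h\|\le\rho}\|E_\rho(x,h)\|^2dh.$$

*If $\rho_0\le R$ and $0<\rho_{i+1}\le\rho_i/2$ for all $i$, then*

$$\frac1{|B|}\int_B\sum_{i\ge0}\left(V_{\rho_i}(x)+\|A_{\rho_i}(x)-A_{\rho_{i+1}}(x)\|^2\right)dx\le C_nL^2.\tag{3.3}$$

*Proof.* Let $z$ be the center of $B$. Take a smooth function $\chi$ that equals one for $\|x\|\le2$ and vanishes for $\|x\|\ge3$. Let $G$ be the gradient of

$$\chi((x-z)/R)\,[f(x)-f(z)-\nabla f(z)^T(x-z)].$$

Then $G$ is $C_nL$-Lipschitz, its derivative $G'$ is symmetric almost everywhere, and $\int\|G'\|_F^2\le C_nL^2|B|$. Moreover, $G=\nabla f-\nabla f(z)$ within distance $2R$ of $z$.

Let $A_\rho$ be the convolution of $G'$ with the Gaussian density of covariance $\rho^2I$. It has the stated bound and converges to $G'$ at every Lebesgue point of $G'$.

Fix $\|h\|\le\rho\le R$. The map $x\mapsto G(x+h)-G(x)-A_\rho(x)h$ equals $E_\rho(x,h)$ on $B$, and its Fourier transform is

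$$\left(e^{\mathrm i\xi^Th}-1-\mathrm i\,\xi^Th\,e^{-\rho^2\|\xi\|^2/2}\right)\widehat G(\xi).$$

The scalar factor has modulus at most $3\min\{\rho^2\|\xi\|^2,1\}$. Summing two geometric series gives

$$\sum_i\rho_i^{-2}\min\{\rho_i^4\|\xi\|^4,1\}\le3\|\xi\|^2 .$$

By Plancherel's theorem, $\int_B\sum_iV_{\rho_i}\le C_n\int\|G'\|_F^2$. The other sum is bounded in the same way, because the numbers $e^{-\rho_{i+1}^2\|\xi\|^2/2}-e^{-\rho_i^2\|\xi\|^2/2}$ are nonnegative and have sum at most one. □

**Lemma 3.2.** *Under Assumption 1.1, every ball $B$ of radius $R$ satisfies*

$$\frac1{|B|}\int_B\sum_{i\ge0}\omega(x,2^{-i}R)^{n+2}\,dx\le C_nL^{n+2}.\tag{3.4}$$

*Proof.* Let $\rho w$ be the maximum of $\|E_\rho(x,h)\|$ over $\|h\|\le\rho$, so that $w\ge\omega(x,\rho)$. The map $h\mapsto E_\rho(x,h)$ vanishes at zero and has a Lipschitz constant $L'=C_nL$. In particular, $w\le L'$.

Its norm is at least $\rho w/2$ within distance $\rho w/(2L')$ of a maximizer. The part of that neighborhood inside $\{\|h\|\le\rho\}$ contains a ball of radius $\rho w/(4L')$. Hence $w^{n+2}\le C_nL^nV_\rho(x)$, and (3.3) gives (3.4). □

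We now pass from almost every point to almost every problem.

**Lemma 3.3.** *Under Assumption 1.1, there is a Lebesgue null set $\mathcal N\subset\mathcal R^n$ with the following property. If $b\notin\mathcal N$ and $x^*$ is any stationary point of $f_b$, then $\nabla f$ is differentiable at $x^*$, the matrix $\nabla^2f(x^*)$ is nonsingular, and*

$$\sum_{i\ge0}\omega(x^*,2^{-i})^{n+2}<\infty.\tag{3.5}$$

*Proof.* Let $Z_1$ be the set where differentiability or (3.5) fails. It is null by Rademacher's theorem and Lemma 3.2. Lipschitz maps of $\mathcal R^n$ preserve null sets, so $\nabla f(Z_1)$ is null.

Let $Z_2$ be the set where $\nabla^2f$ exists and is singular. The area formula [7, Chapter 3] gives $|\nabla f(Z_2)|\le\int_{Z_2}|\det\nabla^2f|=0$. Since stationarity means $\nabla f(x^*)=b$, we may take $\mathcal N=\nabla f(Z_1\cup Z_2)$. □

## 4 Convergence Analysis

We begin with a result for a single problem. It proves the convergence anticipated in [2], assuming a second derivative at one point only.

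**Theorem 4.1.** *Let Assumption 1.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. Let $x^*$ be a stationary cluster point of $\{x_{k_j}\}$ at which $\nabla f$ has a nonsingular derivative $H$. Suppose that $\eta_k\equiv0$ or that $x^*$ is a local minimizer of $f_b$.*

*Then $x_k\to x^*$ and $r_k\to1$. Eventually $\alpha_k=\hat\alpha_k$ and every cycle has $m$ steps. Moreover, there are constants $C,C_1$ such that, for all large $j$,*

$$\|g_k\|\le C\,\omega(x^*,C_1\|g_{k_j}\|)\,\|g_{k_j}\|,\qquad k_j+n\le k\le k_{j+1}.\tag{4.1}$$

*Proof.* Since $H$ is nonsingular, there is $\mu>0$ such that

$$\mu\|x-x^*\|\le\|\nabla f_b(x)\|\le L\|x-x^*\|\quad\text{near }x^*.\tag{4.2}$$

We first find $\Lambda$ such that every cycle starting close enough to $x^*$ has all its stepsizes at most $\Lambda$. We use induction along the cycle. If the steps before $x_k$ obey the bound, Lemma 2.2 gives $\|d_k\|\le D\|g_k\|$ and $\|x_k-x^*\|\le C\|x_{k_j}-x^*\|$ with fixed $D$ and $C$.

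If $\eta_k\equiv0$, the values $f_b(x_k)$ decrease to $f_b(x^*)$. By (2.1), (2.3) and (4.2),

$$\delta c\,\alpha_k\|g_k\|^2\le f_b(x_k)-f_b(x^*)\le\frac{L}{2\mu^2}\|g_k\|^2,\tag{4.3}$$

so we take $\Lambda=L/(2\delta c\mu^2)$.

If $x^*$ is a local minimizer, the least eigenvalue $\lambda$ of $H$ is positive, and we take $\Lambda=2/(c\lambda)$. By differentiability and (4.2), Lemma 2.3 applies with $A=H$ and $\Delta=o(\|g_k\|)$ as $x_k\to x^*$. It gives $\alpha_k\le\Lambda$.

Now put $C_1=C_0+1/\mu$ and $\rho=C_1\|g_{k_j}\|$. The ball in Theorem 2.4 lies within distance $\rho$ of $x^*$. Hence (2.6) holds with $\Delta=2\rho\,\omega(x^*,\rho)$, and

$$\|g_{k_{j+1}}\|\le C\,\omega(x^*,C_1\|g_{k_j}\|)\,\|g_{k_j}\|.\tag{4.4}$$

Since $\omega(x^*,\rho)\to0$, a cycle that starts close enough to $x^*$ at least halves the distance to $x^*$. Some cycle does start that close. Therefore $x_{k_j}\to x^*$, and $x_k\to x^*$ by Lemma 2.2.

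For large $k$, (2.9) holds with $A=H$ and $\Delta=o(\|g_k\|)$. Lemma 2.3 then shows that $\alpha_k=\hat\alpha_k$ and $r_k\to1$. Thus the cycles eventually have $m$ steps, and (4.1) follows from (2.7). □

**Remark 1.** By (4.1) and (4.2), $\|x_{k_j+n}-x^*\|=o(\|x_{k_j}-x^*\|)$. If the Hessian is Lipschitz continuous near $x^*$, then $\omega(x^*,\rho)=O(\rho)$ and the convergence is $n$-step quadratic. In either case an iteration eventually costs two function values and one gradient.

Our main theorem needs no assumption on second derivatives.

**Theorem 4.2.** *Let Assumption 1.1 hold, and let $b$ lie outside the null set $\mathcal N$, which depends only on $f$. Let $\{x_k\}$ be any bounded infinite sequence generated by Algorithm 2.1. Suppose that $\eta_k\equiv0$, or that $f$ is convex, or that a cluster point of $\{x_{k_j}\}$ is a local minimizer of $f_b$. Then $\{x_k\}$ converges to a stationary point $x^*$,*

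$$\sum_j\left(\frac{\|x_{k_j+n}-x^*\|}{\|x_{k_j}-x^*\|}\right)^{n+2}<\infty,\tag{4.5}$$

*and $\|x_k-x^*\|\le k^{-k/(m(n+2))}$ for all large $k$.*

*Proof.* At a restart, (2.2) gives $\alpha_{k_j}\ge(1-\sigma)/L$. The values $f_b(x_k)$ are bounded, so summing (2.1) shows that $\sum_j\|g_{k_j}\|^2<\infty$. Every cluster point of $\{x_{k_j}\}$ is therefore stationary, and it is a minimizer if $f$ is convex. By Lemma 3.3, Theorem 4.1 applies in each of the three cases.

Eventually $\|g_{k_{j+1}}\|\le\|g_{k_j}\|/2$. From then on, each interval $(2^{-i-1},2^{-i}]$ contains at most one of the numbers $C_1\|g_{k_j}\|$. By (3.2) and (3.5),

$$\sum_j\omega(x^*,C_1\|g_{k_j}\|)^{n+2}<\infty .$$

With (4.1) and (4.2), this proves (4.5). It also shows that the ratios $Q_j=\|g_{k_{j+1}}\|/\|g_{k_j}\|$ satisfy $\sum_jQ_j^{n+2}<\infty$.

Choose $j_0$ with $\sum_{j\ge j_0}Q_j^{n+2}\le1/(2m)$. The inequality of arithmetic and geometric means gives

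$$\|g_{k_{j_0+l}}\|\le(2ml)^{-l/(n+2)}\|g_{k_{j_0}}\|,\qquad l\ge1 .$$

The iterate $x_k$ belongs to cycle $j_0+l$ with $l=k/m+O(1)$. By Lemma 2.2 and (4.2),

$$\ln\|x_k-x^*\|\le-\frac{k\ln(2k)}{m(n+2)}+O(\ln k),$$

which proves the last assertion. □

For strongly convex functions the rate is uniform over the class. The next bound has content even for infinitely differentiable $f$, since it involves no modulus of continuity of the Hessian. Bounds of a similar shape, also obtained from the inequality of means, are known for quasi-Newton methods when the Hessian is regular [14].

**Theorem 4.3.** *Let $f$ satisfy Assumption 1.1 and be strongly convex with modulus $\mu$, and let $\eta_k\equiv0$. Fix $x_1$, $R_0>0$ and $p\in(0,1)$, and draw $b$ uniformly from the ball of radius $R_0$ about $\nabla f(x_1)$. With probability at least $1-p$, every run of Algorithm 2.1 satisfies*

$$\|g_{k_{j+1}}\|\le\left(\frac{C}{pj}\right)^{j/(n+2)}\|g_1\|\quad\text{for every completed cycle }j.\tag{4.6}$$

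*Here $C$ depends only on $n$, $\mu$, $L$ and the parameters of the algorithm.*

*Proof.* Let $x^*$ be the minimizer of $f_b$ and put $\kappa=L/\mu$. Now (4.2) and (4.3) hold everywhere, so (4.4) holds for every cycle, with uniform constants. We also have

$$\|g_k\|^2/(2L)\le f_b(x_k)-f_b(x^*)\le\|g_k\|^2/(2\mu).$$

The middle term never increases, and each restart step multiplies it by at most $1-2\delta(1-\sigma)/\kappa$. Hence $C_1\|g_{k_j}\|\le R:=C_1\sqrt\kappa R_0$, and each interval $(2^{-i-1}R,2^{-i}R]$ contains at most $C$ of these numbers. Consequently,

$$\sum_jQ_j^{n+2}\le C\,S(b),\qquad S(b)=\sum_{i\ge0}\omega(x^*,2^{-i}R)^{n+2}.$$

The point $x^*$ lies in the ball $B$ of radius $R$ about $x_1$. Since $b=\nabla f(x^*)$ and $\nabla f$ multiplies volumes by at most $L^n$, the density of $x^*$ is at most $C/|B|$. By Lemma 3.2, the mean of $S(b)$ is at most $C$. Markov's inequality and the inequality of means give (4.6). □

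## 5 The Best Possible Rate

By a *first-order method* we mean a measurable rule that chooses points $z_1,z_2,\dots$, each from $b$, an independent random seed, and the values of $f$ and $\nabla f$ at the earlier points. Its error after $N$ evaluations is $e_N=\min_{k\le N}\|z_k-x^*\|$, where $x^*$ minimizes $f_b$.

Our hard instances are random homeomorphisms in the spirit of Dubins and Freedman [6]. Such functions were used in the average-case study of zero finding by Graf, Novak and Papageorgiou [8].

**Theorem 5.1.** *Fix a first-order method, and let $b$ be uniformly distributed in $[0,1]^n$.*

*(i) For every $p>0$, there is a function $f$ that is strongly convex with modulus $\frac13$ and satisfies Assumption 1.1 with $L=4$, such that with probability at least $1-p$,*

$$e_N\ge N^{-(1/2+o(1))N}\quad\text{as }N\to\infty.\tag{5.1}$$

*(ii) For every $\nu<1$, there are a constant $\vartheta>0$ and a strictly convex $f$, whose gradient is locally Hölder continuous with exponent $\nu$, such that almost surely $e_N\ge\vartheta^N$ for all large $N$.*

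*Proof.* It suffices to treat $n=1$, since we can add $\frac12x_i^2$ for each further coordinate. We construct a random $f$ and bound the probability for almost every fixed $b$. Fubini's theorem then gives a single $f$.

*The construction.* Let $a_i\in(0,\frac12]$ be nonincreasing. A *cell of level $i$* is an interval $[l4^{-i},(l+1)4^{-i})\subset[0,1)$ with integer $l$. To each such cell attach an independent variable $\xi$, uniform on $[-a_i,a_i]$.

Start with $X_0(u)=u$ on $\mathcal R$. The continuous function $X_i$ is affine on every cell of level $i$. To obtain $X_{i+1}$, multiply its slope on the four quarters of each such cell by

$$1+\xi,\qquad1-\xi,\qquad1-\xi,\qquad1+\xi .$$

This changes neither the values at the ends of the cell nor the integral over the cell. The image of a cell of level $i$ has length at most $(3/8)^i$. Hence $X_i$ converges uniformly to an increasing homeomorphism $X$. Define $f$ by $f'=X^{-1}$ and $f(0)=0$, so that $x^*=X(b)$.

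For (ii), take $a_i=a$. Every interval of length $2\cdot4^{-i}$ then has an image of length at least $((1-a)/4)^i$. Thus $f'$ is locally Hölder continuous with exponent $\ln4/\ln(4/(1-a))$, which exceeds $\nu$ for small $a$.

For (i), take $a_i=a/(\sqrt{i+2}\,\ln(i+2))$, and leave a cell unchanged whenever its slope lies outside $[\frac12,2]$. All slopes then lie in $[\frac14,3]$, so $f$ has the stated constants.

Fix $b$, and suspend this stopping rule on the cells containing $b$. Their slopes form a martingale with mean one and variance at most $\exp(\sum a_i^2)-1$. For small $a$, Doob's inequality shows that they all stay in $[\frac12,2]$ with probability at least $1-p$. On that event the suspension has no effect. It is therefore enough to prove (5.1) almost surely with the rule suspended.

*What the evaluations reveal.* Let $I_i$ be the cell of level $i$ containing $b$, let $\xi_i$ be its variable, and put $J_i=X(I_i)$. Let $\mathcal F_i$ be generated by $\xi_0,\dots,\xi_{i-1}$, the variables of all cells not containing $b$, and the seed.

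Then $\mathcal F_i$ determines $J_i$ and the values of $f'$ outside $J_i$. It also determines $f$ outside $J_i$. Indeed, later modifications preserve $\int_{I_i}X$, and hence also $\int_{J_i}X^{-1}$.

Call $i$ *good* if $I_{i+1}$ is the second quarter of $I_i$ and $I_{i+2}$ is the second quarter of $I_{i+1}$. For good $i$, a point with relative position $u\in[0,1]$ in $J_{i+1}$ has relative position

$$\frac{1+u}{4}+\xi_i\,\frac{1-u}{4}\ \in\left[\frac18,\frac12\right]\tag{5.2}$$

in $J_i$. In particular, $x^*$ is at distance at least $|J_i|/8$ from the complement of $J_i$.

Let $t\ge2$ and fix all variables except $\xi_i$. The left end of $J_{i+t}$ has a fixed relative position $u\le\frac12$ in $J_{i+1}$. By (5.2), its relative position in $J_i$ increases with $\xi_i$ at rate at least $\frac18$. Also $|J_{i+t}|/|J_i|\le((1+a_i)/4)^t$. So, for good $i$ and any $\mathcal F_i$-measurable point $z$,

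$$\Pr(z\in J_{i+t}\mid\mathcal F_i)\le\frac4{a_i}\left(\frac{1+a_i}4\right)^t.\tag{5.3}$$

*Counting the evaluations.* Fix $\theta\in(0,\frac14]$. Let $t(i)$ be the least $t\ge2$ for which the right side of (5.3) is at most $\theta$. Let $i_1$ be the first good level, and let $i_{l+1}$ be the first good level not smaller than $i_l+t(i_l)$.

Goodness of $i$ depends only on digits $i+1$ and $i+2$ of $b$ in base four. For uniform $b$, the waiting times $i_{l+1}-i_l-t(i_l)$ are therefore independent and identically distributed, with finite mean. In case (i), $t(i)=(\frac12+o(1))\log_4i$, and in case (ii), $t(i)$ is constant. By the law of large numbers, almost every $b$ satisfies, for large $l$,

$$i_l=\left(\tfrac12+o(1)\right)l\log_4l\ \text{ in case (i)},\qquad i_l\le Cl\ \text{ in case (ii)},\tag{5.4}$$

where $C$ does not depend on $b$.

Fix such a $b$, and let $T_l\le\infty$ be the first index $k$ with $z_k\in J_{i_l}$. All earlier points lie outside $J_{i_l}$, so $T_l$ and $z_{T_l}$ are $\mathcal F_{i_l}$-measurable. By (5.3),

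$$\Pr(T_{l+1}=T_l<\infty\mid\mathcal F_{i_l})\le\theta .$$

The strong law for bounded martingale differences shows that, almost surely, $T_l\ge(1-2\theta)l$ for all large $l$.

For large $N$ and $l=\lfloor N/(1-2\theta)\rfloor+1$, the points $z_1,\dots,z_N$ thus lie outside $J_{i_l}$. Hence

$$e_N\ge\frac{|J_{i_l}|}8\ge\frac18\prod_{i<i_l}\frac{1-a_i}4 .$$

With (5.4), this proves (ii). In case (i) the product is $4^{-(1+o(1))i_l}$, and (5.1) follows on letting $\theta$ tend to zero along a sequence. □

The constant $\frac12$ in (5.1) is exact. To show this, we use a randomized finite-difference Newton method. Its random evaluation points allow us to use the mean square bound (3.3) directly.

**Theorem 5.2.** *Given $n$, $0<\mu\le L$ and $\gamma<\frac12$, there is a first-order method with the following property. For every $f$ that satisfies Assumption 1.1 and is strongly convex with modulus $\mu$, and for almost every $b$, almost surely $e_N\le N^{-\gamma N}$ for all large $N$.*

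*Proof.* Choose $\gamma'\in(0,\frac12)$ and an integer $T$ with $\gamma'/(1+n/T)>\gamma$. Put $\rho_j=(j!)^{-\gamma'}$, $g=\nabla f_b$ and $\kappa=L/\mu$. Start from any $u_1=v_0$. Stage $j$ has three steps.

1. Draw $v_j$ uniformly from the ball of radius $\rho_j$ about $u_j$. If $\|g(v_j)\|>2L\rho_j$, the stage *fails*. In that case, run the gradient method with stepsize $1/L$ from $v_{j-1}$ until $\|g\|\le L\rho_j$, and redraw $v_j$ from the ball of radius $\rho_j$ about the point found.
2. If $T$ divides $j-1$, let $B_j$ be the forward-difference matrix of $g$ at $v_j$ with increment $\rho_j$. Otherwise let $B_j=B_{j-1}$.
3. Set $u_{j+1}=v_j-B_j^{-1}g(v_j)$, or $u_{j+1}=v_j$ if $B_j$ is singular.

We always have $\|g(v_j)\|\le2L\rho_j$. The gradient method converges linearly, so a failure at stage $j\ge2$ costs $O(\ln j)$ evaluations. The point $v_j$ and its $n$ coordinate shifts lie within distance $R_j=(2\kappa+1)\rho_j$ of $x^*$, and each has density $O(\rho_j^{-n})$.

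Cover $\mathcal R^n$ by countably many unit balls, and apply Lemma 3.1 to a tail of $\{R_j\}$. As in Lemma 3.3, for almost every $b$ the series in (3.3) converges at $x^*$, and $A_j:=A_{R_j}(x^*)$ tends to $\nabla^2f(x^*)$, which is positive definite.

Let $w_j$ be the largest value of $\|g(v)-A_j(v-x^*)\|/\rho_j$ over the $n+1$ points just mentioned. The density bound shows that the mean of $w_j^2$ is $O(V_{R_j}(x^*))$. So $\sum_jw_j^2<\infty$ almost surely.

If $B_j$ was computed at stage $j'$, then $j-j'<T$ and

$$\|B_j-A_j\|\le2\sqrt n\,w_{j'}+\sum_{j'\le i<j}\|A_i-A_{i+1}\|.$$

This sequence is square summable, and so $B_j^{-1}$ eventually exists and is bounded. From

$$u_{j+1}-x^*=B_j^{-1}\left[(B_j-A_j)(v_j-x^*)-\big(g(v_j)-A_j(v_j-x^*)\big)\right]$$

we obtain $\sum_j\|u_{j+1}-x^*\|^2/\rho_j^2<\infty$.

Stage $j+1$ can fail only if $\|u_{j+1}-x^*\|>\rho_{j+1}=(j+1)^{-\gamma'}\rho_j$. Hence only $O(J^{2\gamma'})$ of the first $J$ stages fail. These $J$ stages use $(1+n/T)J+o(J)$ evaluations and reach an error of at most $2\kappa\rho_J=J^{-(\gamma'+o(1))J}$. The choice of $\gamma'$ and $T$ completes the proof. □

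**Remark 2.** The exceptional set of $b$ cannot be removed. This follows from a resisting oracle of the classical kind [11]. Take $n=1$, $b=0$ and a deterministic method. Let $\chi$ be smooth, supported in $[-1,1]$, equal to one on $[-\frac12,\frac12]$, and of integral zero. Choose $\theta\in(0,\frac14]$ with $\theta\max|\chi'|\le\frac12$, and start from $f'(x)=x$, $c_1=0$ and $\rho_1=1$.

When $z_k$ is announced, choose $c_{k+1}=c_k\pm\theta\rho_k$ on the side away from $z_k$. Subtract $(c_{k+1}-c_k)\chi((x-c_k)/\rho_k)$ from $f'$, keeping $f(-1)$ fixed, and set $\rho_{k+1}=\theta\rho_k/2$. Earlier answers are unchanged. The derivatives of the corrections have disjoint supports, so the slopes of the limiting $f'$ lie in $[\frac12,\frac32]$. Yet $|z_k-x^*|\ge(\theta/2)^k$ for every $k$.

## 6 Conclusions and Discussions

The Dai-Kou algorithm was designed for objectives that become nearly quadratic close to the solution. For almost every linear term, a Lipschitz gradient already guarantees this, in the quantitative form (3.5). With a safeguarded auxiliary stepsize, and under the hypotheses of Theorem 4.2, the algorithm turns this property into the rate (1.5). The order $k\ln k$ of $-\ln\|x_k-x^*\|$ is the best that any first-order method can guarantee, and the Lipschitz condition cannot be weakened to a Hölder condition.

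These results concern high accuracy in a fixed dimension. The constant in Theorem 4.3 may be very large, and we make no claim about performance at moderate accuracy.

Two questions remain. First, we have not shown that the constant $1/(m(n+2))$ in (1.5) is sharp for the conjugate gradient algorithm. The factor $n+2$ arises because Lemma 3.2 controls the worst point of each ball, and it may be replaceable by $2$ for typical starting points. Second, when $\eta_k>0$, Theorem 4.2 does not cover runs whose restart points cluster only at stationary points that are not local minimizers.

## References

[1] A. I. Cohen, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal., 9 (1972), pp. 248-259.

[2] Y. H. Dai and C. X. Kou, *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim., 23 (2013), pp. 296-320.

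[3] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530, 2023.

[4] J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., 95 (1985), pp. 21-31.

[5] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519-2527.

[6] L. E. Dubins and D. A. Freedman, *Random distribution functions*, in Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, Vol. II, Part 1, University of California Press, 1967, pp. 183-214.

[7] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[8] S. Graf, E. Novak and A. Papageorgiou, *Bisection is not optimal on the average*, Numer. Math., 55 (1989), pp. 481-491.

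[9] D. H. Li and B. S. Tian, *n-step quadratic convergence of the MPRP method with a restart strategy*, J. Comput. Appl. Math., 235 (2011), pp. 4978-4990.

[10] G. P. McCormick and K. Ritter, *Alternative proofs of the convergence properties of the conjugate-gradient method*, J. Optim. Theory Appl., 13 (1974), pp. 497-518.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming, 11 (1976), pp. 42-49.

[13] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Programming, 58 (1993), pp. 353-367.

[14] A. Rodomanov and Y. Nesterov, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Programming, 194 (2022), pp. 159-190.

[15] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425-430.
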